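\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[The proximal point algorithm in $\CAT(1)$ spaces]
{A short proof of the existence and convergence theorems
for the proximal point algorithm in $\CAT(1)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof, starting from the definition of a $\CAT(1)$
space, of the theorems of Kimura and Kohsaka on the proximal point
algorithm. A single inequality for the resolvent is used twice. It shows
that every proximal sequence is minimizing, and that the asymptotic
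center of a spherically bounded minimizing sequence is a minimizer.
Weighted means, $\Delta$-compactness, and $\Delta$-lower semicontinuity
are not needed. The proof also shows that the condition on the step
lengths in the existence theorem is redundant.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Our purpose is to give a short and self-contained proof of the two
theorems below. Apart from condition~(iii) in the first, they are due to
Kimura and Kohsaka~\cite[Theorems~1.1 and~1.2]{KK17}.

\begin{theorem}\label{thm:exist}
Suppose that $f\colon X\to\left]-\infty,\infty\right]$ is a proper lower
semicontinuous convex function on an admissible complete $\CAT(1)$
space $X$. Given $x_1\in X$ and positive numbers $\lambda_n$ with
$\sum_{n=1}^\infty\lambda_n=\infty$, put
\begin{align}\label{eq:ppa}
 x_{n+1}=\Argmin_{y\in X}
 \Bigl\{f(y)+\frac{1}{\lambda_n}\tan d(y,x_n)\sin d(y,x_n)\Bigr\}
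 \qquad(n\in\N).
\end{align}
Then these conditions are equivalent:
\begin{enumerate}
\item[(i)] $f$ has a minimizer;
\item[(ii)] $\{x_n\}$ is spherically bounded and
 $\sup_n d(x_{n+1},x_n)<\pi/2$;
\item[(iii)] some subsequence of $\{x_n\}$ is spherically bounded.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conv}
In the setting of Theorem~\ref{thm:exist}, assume that $f$ has a
minimizer. Then
\begin{enumerate}
\item[(i)] there is a constant $C>0$ such that every minimizer $u$ of
$f$ and every $n\in\N$ satisfy
\begin{align*}
 f(x_{n+1})-\inf f(X)\leq
 \frac{C}{\sum_{k=1}^n\lambda_k}\bigl(1-\cos d(u,x_1)\bigr);
\end{align*}
\item[(ii)] $\{x_n\}$ is $\Delta$-convergent to a minimizer of $f$.
\end{enumerate}
\end{theorem}

Here \emph{admissible} means that all distances in $X$ are less than
$\pi/2$, although the diameter may equal $\pi/2$. A sequence $\{y_n\}$
is \emph{spherically bounded} if $\limsup_n d(y,y_n)<\pi/2$ for some
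$y\in X$.

The proximal point algorithm goes back to Martinet~\cite{Mar} and
Rockafellar~\cite{Roc}, who worked in Hilbert spaces with the squared
distance as the penalty. Under the assumption $\sum_n\lambda_n=\infty$,
Brezis and Lions~\cite{BL} proved in 1978 that the iterates converge
weakly to a minimizer if there is one. In 1991, G\"uler~\cite{Gul}
estimated the values $f(x_n)$, which tend to the infimum whether or not
it is attained. In 2013, Ba\v{c}\'ak~\cite{Bac} carried the convergence
theorem and the estimate over to complete $\CAT(0)$ spaces. Ohta and
P\'alfia~\cite[Theorem~5.1 and Remark~5.2]{OP} then treated convex sets
of diameter less than $\pi/2$ in $\CAT(1)$ spaces.

The penalty in~\eqref{eq:ppa} was introduced by Kimura and
Kohsaka~\cite{KK16} in 2016. To obtain a minimizer in
Theorem~\ref{thm:exist}, they prove an inequality between two resolvents
with different parameters and a maximization theorem for lower limits of
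weighted means~\cite[Lemma~3.1 and Theorem~4.1]{KK17}. The bound on the
step lengths makes the sum of their weights diverge. Their proof of
$\Delta$-convergence is a separate argument resting on three further
results: the existence of $\Delta$-convergent
subsequences~\cite[Corollary~4.4]{EF}, the $\Delta$-lower semicontinuity
of $f$~\cite[Lemma~3.1]{KK16}, and a convergence criterion in terms of
$\Delta$-cluster points~\cite[Proposition~3.1]{KSY}. Esp\'{\i}nola and
Nicolae~\cite[Theorem~3.2]{EN} independently proved
Theorem~\ref{thm:conv}(ii) with tools of the same three kinds.

None of these five results is used here. Two observations take their
place. First, if some point $y$ has $f(y)\leq f(x_n)$ for all $n$, then
every step has length at most $d(y,x_1)$. This is the only case one has
to consider in proving $f(x_n)\to\inf f(X)$, so the usual telescoping
sum gives that limit with no boundedness assumption. Second, the
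inequality behind this sum can be read with the roles exchanged: we
apply the resolvent to the asymptotic center of a minimizing sequence,
and use the terms of the sequence as test points. It follows at once
that the center is a minimizer. This settles existence and
$\Delta$-convergence together.

Several ingredients are borrowed, although we prove all of them.
Lemma~\ref{lem:unique} is known from~\cite[Proposition~4.1]{EF}
and~\cite[Theorems~3.6 and~4.2]{KK16}; we derive it from the uniform
convexity of $1/\cos d$ noted in~\cite[Remark~3.4]{EN}.
Lemma~\ref{lem:step} and the variation that proves it are found
in~\cite[Lemma~3.1]{EN} and in the first half
of~\cite[Lemma~3.1]{KK17}. The telescoping sum is that
of~\cite{Gul,Bac,OP,KK17}. Obtaining a fixed point from the uniqueness
of an asymptotic center is Edelstein's idea~\cite{Ede}, and the final
comparison of two centers is a standard argument for Fej\'er monotone
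sequences; see, for example,~\cite{ALL}. Lemma~\ref{lem:center} has two
close predecessors. Esp\'{\i}nola and Nicolae~\cite[Section~2]{EN}
deduce from an intersection theorem for convex sets that $f$ has a
minimizer if it has a spherically bounded minimizing sequence.
Kohsaka~\cite[Lemma~4.4]{Koh} shows, by means of the inequality between
two values of the resolvent, that the asymptotic center of a sequence of
approximate fixed points is fixed.

Section~\ref{sec:pre} contains the definitions and verifies that
asymptotic centers and resolvents exist. Section~\ref{sec:res} gives the
resolvent inequality and applies it to asymptotic centers.
Theorems~\ref{thm:exist} and~\ref{thm:conv} are proved in
Section~\ref{sec:ppa}, and Section~\ref{sec:cor} records two
consequences.

\section{Preliminaries}\label{sec:pre}

Until the end of Section~\ref{sec:ppa}, $X$ and $f$ are as in
Theorem~\ref{thm:exist}. We write $\N=\{1,2,\dots\}$ and
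\begin{align*}
 \ip{x}{y}=\cos d(x,y)\in\left]0,1\right],
 \qquad \psi(s)=\frac1s-s\quad(s>0).
\end{align*}
Thus $\psi$ is decreasing and $\tan d(x,y)\sin d(x,y)=\psi(\ip{x}{y})$.

Any $y,z\in X$ are joined by a unique geodesic. For $t\in[0,1]$, let
$z_t=ty\oplus(1-t)z$ be its point at distance $t\,d(y,z)$ from $z$.
Convexity of $f$ means that $f(z_t)\leq tf(y)+(1-t)f(z)$ for $0<t<1$.
The $\CAT(1)$ condition says that distances between points of a geodesic
triangle of perimeter less than $2\pi$ are at most the corresponding
distances in a triangle with the same side lengths on the unit sphere of
$\R^3$; see~\cite{BH}. We use it only in the form
\begin{align}\label{eq:cat}
 \ip{z_t}{x}\geq
 \frac{\sin(tD)\ip{y}{x}+\sin\bigl((1-t)D\bigr)\ip{z}{x}}{\sin D},
 \qquad D=d(y,z)>0.
\end{align}
Indeed, in a comparison triangle $\bar x\bar y\bar z$ the point
corresponding to $z_t$ is
$\bigl(\sin(tD)\bar y+\sin((1-t)D)\bar z\bigr)/\sin D$, and the right
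side of~\eqref{eq:cat} is its scalar product with $\bar x$.

An \emph{asymptotic center} of a sequence $\{y_n\}$ is a minimizer on
$X$ of the $1$-Lipschitz function
\begin{align}\label{eq:r}
 r(y)=\limsup_{n\to\infty}d(y,y_n).
\end{align}
The sequence is \emph{$\Delta$-convergent} to $p$ if $p$ is the unique
asymptotic center of each of its subsequences.

The following known facts are included to keep the paper self-contained.

\begin{lemma}\label{lem:unique}
\textup{(i)} A spherically bounded sequence $\{y_n\}$ in $X$ has exactly
one asymptotic center.

\textup{(ii)} The function $f$ is bounded below, and
$\lambda f+\psi(\ip{\cdot}{x})$ has exactly one minimizer for each
$\lambda>0$ and $x\in X$.
\end{lemma}

\begin{proof}
For $y,z\in X$, write $m$ for their midpoint and
$\delta=1-\cos(d(y,z)/2)$. Let $F\colon X\to\left]-\infty,\infty\right]$
be proper, lower semicontinuous, and bounded below, and suppose that
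\begin{align}\label{eq:uc}
 F(m)+\delta\leq\frac{F(y)+F(z)}{2}\qquad(y,z\in X).
\end{align}
Since $F(m)\geq\inf F(X)$, every minimizing sequence of $F$ is Cauchy
and any two minimizers coincide. Hence $F$ has exactly one minimizer.

Taking $t=1/2$ in~\eqref{eq:cat} gives
\begin{align}\label{eq:mid}
 (1-\delta)\ip{m}{x}\geq\frac{\ip{y}{x}+\ip{z}{x}}{2},
\end{align}
which also holds if $y=z$. By convexity of $s\mapsto1/s$, the function
$S_x=1/\ip{\cdot}{x}$ therefore satisfies
$S_x(m)\leq(1-\delta)(S_x(y)+S_x(z))/2$. As $S_x\geq1$, it
satisfies~\eqref{eq:uc}.

For~(i), take $F=\limsup_nS_{y_n}=1/\cos r$, where $1/0=\infty$. This
function inherits~\eqref{eq:uc}, is lower semicontinuous, is proper by
spherical boundedness, and has the same minimizers as $r$.

For~(ii), choose $w$ with $f(w)<\infty$ and then $0<t<1$ such that
$f>f(w)-1$ on the ball of radius $2t$ about $w$. This ball contains
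$ty\oplus(1-t)w$ for every $y\in X$, so convexity gives
$f(y)>f(w)-1/t$. Now take $F=\lambda f-\ip{\cdot}{x}+S_x$. It
satisfies~\eqref{eq:uc} because $S_x$ does, while $\lambda f$ and,
by~\eqref{eq:mid}, $-\ip{\cdot}{x}$ are midpoint convex.
\end{proof}

We denote the minimizer in~(ii) by $R_\lambda x$ and call $R_\lambda$
the \emph{resolvent} of $\lambda f$. The value $f(R_\lambda x)$ is
finite, and~\eqref{eq:ppa} reads $x_{n+1}=R_{\lambda_n}x_n$.

\section{Two properties of resolvents in $\CAT(1)$ spaces}
\label{sec:res}

We begin with the first-order condition for the minimum defining the
resolvent.

\begin{lemma}\label{lem:step}
Let $\lambda>0$, $x\in X$, and $z=R_\lambda x$. For each $y\in X$ with
$f(y)<\infty$, there is a number $\theta$ with
$\ip{z}{x}^2/\pi\leq\theta\leq1$ such that
\begin{align}\label{eq:step}
 \theta\lambda\bigl(f(z)-f(y)\bigr)\leq\ip{z}{x}\ip{y}{z}-\ip{y}{x}.
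\end{align}
\end{lemma}

\begin{proof}
Both sides vanish if $y=z$, so let $D=d(y,z)>0$. Put $c=\ip{z}{x}$ and
let $h(t)>0$ be the right side of~\eqref{eq:cat}. Then
\begin{align*}
 h(0)=c,\qquad
 h'(0)=-\frac{D}{\sin D}\bigl(c\ip{y}{z}-\ip{y}{x}\bigr).
\end{align*}
For $0<t<1$, the minimality of $z$, the convexity of $f$,
and~\eqref{eq:cat} give
\begin{align*}
 t\lambda\bigl(f(z)-f(y)\bigr)
 \leq\lambda\bigl(f(z)-f(z_t)\bigr)
 \leq\psi(\ip{z_t}{x})-\psi(c)
 \leq\psi(h(t))-\psi(h(0)).
\end{align*}
Divide by $t$ and let $t\downarrow0$ to get
$\lambda(f(z)-f(y))\leq\psi'(c)h'(0)$. Since $\psi'(c)=-(1+c^2)/c^2$,
this is~\eqref{eq:step} with
\begin{align*}
 \theta=\frac{c^2}{1+c^2}\cdot\frac{\sin D}{D}.
\end{align*}
The bounds on $\theta$ follow from $0<c\leq1$ and
$2/\pi\leq(\sin D)/D\leq1$.
\end{proof}

In the first application of~\eqref{eq:step}, the point $x$ is fixed and
$y$ varies.

\begin{lemma}\label{lem:center}
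If $\{y_n\}$ is spherically bounded and $f(y_n)\to\inf f(X)$, then the
asymptotic center $p$ of $\{y_n\}$ is a minimizer of $f$.
\end{lemma}

\begin{proof}
Put $z=R_1p$ and $\varepsilon_n=f(y_n)-\inf f(X)$, so that
$0\leq\varepsilon_n\to0$. Since $f(z)-f(y_n)\geq-\varepsilon_n$ and
$0<\theta\leq1$, inequality~\eqref{eq:step} with $x=p$ and $y=y_n$
yields
\begin{align*}
 \ip{y_n}{p}\leq\ip{y_n}{z}+\varepsilon_n
\end{align*}
for all large $n$. Passing to lower limits gives
$\cos r(p)\leq\cos r(z)$, with $r$ as in~\eqref{eq:r}. Thus
$r(z)\leq r(p)$, and $z=p$ by the uniqueness of the center. But for
$x=z=p$ the right side of~\eqref{eq:step} is zero. Hence $f(p)\leq f(y)$
for all $y\in X$.
\end{proof}

\section{Proximal sequences in $\CAT(1)$ spaces}\label{sec:ppa}

Let $\{x_n\}$ be given by~\eqref{eq:ppa}. Comparing $x_{n+1}$ with the
competitor $y=x_n$ shows that $f(x_{n+1})\leq f(x_n)$. We put
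\begin{align*}
 l=\lim_{n\to\infty}f(x_n),\qquad
 c_n=\ip{x_{n+1}}{x_n},\qquad c=\inf_nc_n.
\end{align*}
In the second application of~\eqref{eq:step}, the point $y$ is fixed and
$x$ varies. We assume neither that $f$ has a minimizer nor that
$\{x_n\}$ is spherically bounded.

\begin{lemma}\label{lem:descent}
If $y\in X$ and $f(y)\leq l$, then $c>0$ and, for all $n\in\N$,
\begin{gather}
 \max\{d(x_{n+1},x_n),d(y,x_{n+1})\}
 \leq d(y,x_n)\leq d(y,x_1)<\frac{\pi}{2},\label{eq:fejer}\\
 f(x_{n+1})-f(y)\leq
 \frac{\pi}{c^2\sum_{k=1}^n\lambda_k}\bigl(1-\ip{y}{x_1}\bigr).
 \label{eq:rate}
\end{gather}
Moreover, $l=\inf f(X)$, whether or not such a point $y$ exists.
\end{lemma}

\begin{proof}
Since $f(y)\leq f(x_{k+1})<\infty$, Lemma~\ref{lem:step} gives
\begin{align}\label{eq:k}
 0\leq\frac{c_k^2}{\pi}\lambda_k\bigl(f(x_{k+1})-f(y)\bigr)
 \leq c_k\ip{y}{x_{k+1}}-\ip{y}{x_k}\qquad(k\in\N).
\end{align}
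The factors $c_k$ and $\ip{y}{x_{k+1}}$ lie in $\left]0,1\right]$, so
each is at least $\ip{y}{x_k}$. This proves~\eqref{eq:fejer} and
$c\geq\ip{y}{x_1}>0$. Next, add~\eqref{eq:k} over $k\leq n$, using
$c\leq c_k\leq1$ and $f(x_{n+1})\leq f(x_{k+1})$. The result is
\begin{align*}
 \frac{c^2}{\pi}\bigl(f(x_{n+1})-f(y)\bigr)\sum_{k=1}^n\lambda_k
 \leq\ip{y}{x_{n+1}}-\ip{y}{x_1}\leq1-\ip{y}{x_1},
\end{align*}
which is~\eqref{eq:rate}. Finally, if $l>\inf f(X)$, choose $y$ with
$f(y)<l$. Letting $n\to\infty$ in~\eqref{eq:rate} gives $l\leq f(y)$, a
contradiction.
\end{proof}

Both theorems now follow from Lemmas~\ref{lem:center}
and~\ref{lem:descent}.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If~(i) holds, then~\eqref{eq:fejer} with $y$ a minimizer gives~(ii).
Clearly~(ii) implies~(iii). Since $f(x_n)\to\inf f(X)$ by
Lemma~\ref{lem:descent}, the asymptotic center of any spherically
bounded subsequence is a minimizer by Lemma~\ref{lem:center}.
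Thus~(iii) implies~(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Part~(i) is~\eqref{eq:rate} with $y=u$. The constant $C=\pi/c^2$ depends
on neither $u$ nor $n$.

For~(ii), note that $\{x_n\}$ is spherically bounded
by~\eqref{eq:fejer}. Let $p$ be its asymptotic center and $q$ that of an
arbitrary subsequence $\{x_{n_i}\}$. Both points are minimizers by
Lemmas~\ref{lem:center} and~\ref{lem:descent}. In particular,
$\{d(q,x_n)\}$ is nonincreasing by~\eqref{eq:fejer}, and so
\begin{align*}
 \limsup_{i\to\infty}d(p,x_{n_i})
 \leq\limsup_{n\to\infty}d(p,x_n)
 \leq\lim_{n\to\infty}d(q,x_n)
 =\lim_{i\to\infty}d(q,x_{n_i}).
\end{align*}
As $q$ is the only asymptotic center of $\{x_{n_i}\}$, we get $p=q$.
Hence $\{x_n\}$ is $\Delta$-convergent to the minimizer $p$.
\end{proof}

\section{Two corollaries of Theorems~\ref{thm:exist}
and~\ref{thm:conv}}\label{sec:cor}

Condition~(iii) tells us how the iterates behave when there is no
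minimizer.

\begin{corollary}\label{cor:escape}
In the setting of Theorem~\ref{thm:exist}, if $f$ has no minimizer, then
$d(y,x_n)\to\pi/2$ for every $y\in X$.
\end{corollary}

\begin{proof}
If $\liminf_nd(y,x_n)<\pi/2$ for some $y$, then $\{x_n\}$ has a
spherically bounded subsequence, and Theorem~\ref{thm:exist} provides a
minimizer.
\end{proof}

A change of scale covers every positive curvature bound.

\begin{corollary}
Let $\kappa>0$, and let $(X,d)$ be a complete $\CAT(\kappa)$ space in
which all distances are less than $\pi/(2\sqrt\kappa)$. Take $f$,
$\{\lambda_n\}$, and $\{x_n\}$ as in Theorem~\ref{thm:exist}, with
$\sqrt\kappa\,d$ in place of $d$ in~\eqref{eq:ppa}. If $f$ has a
minimizer, then $\{x_n\}$ is $\Delta$-convergent to one, and the
estimate in Theorem~\ref{thm:conv}\textup{(i)} holds with
$\sqrt\kappa\,d$ in place of $d$. Otherwise
$d(y,x_n)\to\pi/(2\sqrt\kappa)$ for every $y\in X$.
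\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:conv} and Corollary~\ref{cor:escape} to the
admissible complete $\CAT(1)$ space $(X,\sqrt\kappa\,d)$. Rescaling
changes neither the topology, the convex functions, nor the asymptotic
centers.
\end{proof}

\end{document}
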